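# Minimax Density Estimation by Minimum MMD with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a model by minimizing the maximum mean discrepancy (MMD) to the data gives an MMD error of order $n^{-1/2}$. When the kernel is held fixed, the known guarantees in stronger distances fall short of the minimax rate. The loss is a power of $n$ for the energy and Laplace kernels, and for the Gaussian kernel the rate is only logarithmic. We ask whether this loss belongs to the estimator or to its analysis. For a density lying strictly inside a Sobolev ball, we prove that minimum MMD with a fixed energy or Laplace kernel attains the minimax rates in $L^2$, total variation and, in dimension at least three, Wasserstein distance. There are no logarithmic factors. For the Gaussian kernel we find the exact rate, which is $n^{-s/(4s+d-1)}$ for densities bounded away from zero and $(\log n)^{-s}$ in general. In the first case, enlarging the model makes the same Gaussian kernel minimax optimal.

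## 1 Introduction

Let $P_n$ be the empirical distribution of $n$ independent observations from a density $f$ on $\mathbb R^d$, and let $\mathcal G$ be a family of densities. The minimum MMD estimator is
$$
\hat f=\arg\min_{g\in\mathcal G}\|g-P_n\|_k,\qquad \|\nu\|_k^2=\iint k(x,y)\,d\nu(x)\,d\nu(y),\tag{1}
$$
where $k$ is a kernel [1]. Common choices are the Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$, the Laplace kernel $\exp(-|x-y|/\sigma)$, and the energy kernel $-|x-y|$ [2]. The criterion is used in density estimation [3], in training generative networks [4, 5], and in robust inference [6, 7].

The usual analysis starts from the inequality $\|\hat f-f\|_k\le 2\|P_n-f\|_k$. The right side has order $n^{-1/2}$, and no estimator has a better worst-case rate in MMD [8]. One then uses smoothness of the model to pass to a stronger distance [9, 10]. For densities with $s$ derivatives, this gives $n^{-s/(2s+d+1)}$ with the energy kernel, whereas the minimax rate is $n^{-s/(2s+d)}$. Smoother kernels lose more, and the Gaussian kernel gives only a negative power of $\log n$.

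Rates at or near the minimax rate have been obtained by changing the criterion with $n$. One smooths the data, truncates the discriminator, or makes the kernel rougher as the sample grows [9, 11, 12, 13]. This leaves open whether any such change is needed. We study the estimator (1) itself, with a kernel and a model that do not depend on $n$, and obtain the following worst-case $L^2$ rates on a cube.

| Kernel | Model | True density | Usual analysis | Exact order |
|---|---|---|---|---|
| energy, Laplace | Sobolev ball | may vanish | $n^{-s/(2s+d+1)}$ | $n^{-s/(2s+d)}$ |
| Matérn of order $\beta$ | Sobolev ball | bounded below | $n^{-s/(2s+2\beta)}$ | $n^{-s/(2s+d)}$ |
| Gaussian | enlarged ball | bounded below | logarithmic | $n^{-s/(2s+d)}$ |
| Gaussian | Sobolev ball | bounded below | logarithmic | $n^{-s/(4s+d-1)}$ |
| Gaussian | Sobolev ball | may vanish | logarithmic | $(\log n)^{-s}$ |

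Here $s$ is a positive integer, with $s>d/2$ after the first row. The radius of the model exceeds the norm of the true density by an arbitrarily small fixed amount.

Section 2 defines the models, and Section 3 discusses earlier work. Section 4 states the results and the lemmas behind them. Section 5 concludes, and Section 6 contains the proofs.

## 2 Fixed kernel minimum MMD

We work on $\mathcal X=[-1,1]^d$. For an integer $s\ge1$, put $\|g\|_{H^s}^2=\sum_{|\alpha|\le s}\int_{\mathcal X}(\partial^\alpha g)^2$, with no boundary conditions. The basic model is
$$
\mathcal F(L)=\{g\text{ a density on }\mathcal X:\ \|g\|_{H^s}\le L\}.
$$
We write $\mathcal F(L,b)$ for the members of $\mathcal F(L)$ satisfying $g\ge b$ on $\mathcal X$.

The second model allows faster oscillation near the boundary. Let $e_\alpha$ be the orthonormal tensor Legendre polynomials on $\mathcal X$, and set
$$
\|g\|_{[t]}^2=\sum_\alpha(1+|\alpha|)^{2t}\Big(\int g\,e_\alpha\Big)^2 .
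$$
For every integer $s\ge 1$ there is a constant $C_0=C_0(d,s)$ such that [22]
$$
\|g\|_{[s]}\le C_0\|g\|_{H^s}.\tag{2}
$$
The enlarged model is
$$
\mathcal F^+(L)=\{g\text{ a density on }\mathcal X:\ \|g\|_{[s]}\le C_0L\}\supseteq\mathcal F(L).
$$

Both models are convex and compact in $L^2$. For the kernels considered below, the squared objective in (1) is continuous and strictly convex. The minimizer therefore exists, is unique, and depends continuously on the sample.

## 3 Related work

The closest work is that of Gerber, Jiang, Polyanskiy and Sun [9]. For compactly supported Sobolev densities and the kernel $-|x-y|^\gamma$, they obtain total variation error $n^{-s/(2s+d+\gamma)}$. Letting $\gamma$ tend to zero with $n$ brings them within a logarithmic factor of the minimax rate. Their bounds apply to every member of the model within $O(n^{-1/2})$ of the data, and need no margin in the radius. We use a margin and more accurate minimization to reach the minimax rate for each fixed $\gamma$. Comparison inequalities between MMD and Wasserstein distances are studied in [10].

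Minimax rates under adversarial and Wasserstein losses are established in [11, 12, 13, 14], using procedures whose resolution is tuned to $n$. For a fixed Gaussian kernel, Yu and Szepesvári [16] obtain logarithmic bounds for kernel mean matching with Sobolev targets. In regression, polynomial and minimax rates are possible with a fixed Gaussian kernel and a regularization parameter tuned to $n$ [17, 18]. The estimator (1) has no such parameter, and its positivity constraint affects the rate.

Several of our tools have earlier counterparts. Smooth estimators can lie within $o(n^{-1/2})$ of $P_n$ in weak norms. This was shown for kernel estimators by Giné and Nickl [20], and for maximum likelihood over a Sobolev ball by Nickl [19], who also assumes that the true density is an interior point. We use the expansion of the Gaussian kernel from [21]. The fact that matching moments makes Gaussian-smoothed measures very close is standard in mixture estimation [24]. To our knowledge, neither the optimality of (1) for these fixed kernels nor its exact rates for the Gaussian kernel were known.

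## 4 Theoretical Properties of the Estimator

**Notation.** Functions on $\mathcal X$ are extended by zero and identified with measures. We write $P$ for the distribution with density $f$, and $\xi=P_n-P$. For a signed measure $\nu$, we let $\nu(v)=\int v\,d\nu$, and denote its total variation norm by $|\nu|$ and its Fourier transform by $\tilde\nu$. For real $t$, put
$$
\|\nu\|_{(t)}^2=(2\pi)^{-d}\int_{\mathbb R^d}|\tilde\nu(\omega)|^2(1+|\omega|^2)^t\,d\omega .
$$
The polynomials of total degree at most $m$ form the space $\mathcal P_m$, and $\Pi_m\nu=\sum_{|\alpha|\le m}\nu(e_\alpha)e_\alpha$ is the projection onto it. The 1-Wasserstein distance is $W_1$.

The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on $d$, $s$, the kernel, the radii and $b$.

We use three assumptions.

**A0.** The observations are iid with density $f\in\mathcal F(L_0)$, where $L_0<L$.

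This assumption holds throughout.

**A1.** The kernel has finite order $\beta>d/2$. That is, $\|\nu\|_k\asymp\|\nu\|_{(-\beta)}$ for signed measures $\nu$ on $\mathcal X$ of total mass zero.

Every Matérn kernel satisfies A1, and the Laplace kernel has order $(d+1)/2$. The kernel $-|x-y|^\gamma$, for $0<\gamma<2$, has order $(d+\gamma)/2$; see Section 6.1.

**A2.** The kernel is Gaussian with any fixed bandwidth $\sigma>0$, and $s>d/2$.

All the upper bounds begin with an oracle inequality, which follows at once from the triangle inequality.

**Lemma 1.** *If $\|\hat f-P_n\|_k\le\|g-P_n\|_k+\eta$ for a density $g$, then*
$$
\|\hat f-g\|_k\le 2\|g-P_n\|_k+\eta .
$$

The usual analysis takes $g=f$. We instead construct a $g$ that depends on both $f$ and the sample and reproduces the sampling noise at coarse scales. It is then much closer than $n^{-1/2}$ to $P_n$.

### 4.1 Convergence rates for kernels of finite order

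**Theorem 1.** *Assume A1 and one of the following conditions:*

*(a) $\beta<d/2+1$;*

*(b) $s>d/2$ and $f\ge b>0$.*

*Then the estimator (1) with $\mathcal G=\mathcal F(L)$ satisfies*
$$
\mathbb E\|\hat f-f\|_2\lesssim n^{-s/(2s+d)},\qquad 
\mathbb E\,W_1(\hat f,f)\lesssim n^{-(s+1)/(2s+d)}\quad(\text{the latter for }d\ge3).\tag{3}
$$
*More generally, for fixed $L'$, these bounds hold for any estimator $\hat f\in\mathcal F(L')$ such that*
$$
\|\hat f-P_n\|_k\le\|g-P_n\|_k+n^{-(s+\beta)/(2s+d)}
$$
*for every $g\in\mathcal F(L)$ that vanishes wherever $f$ does.*

Case (a) includes the energy and Laplace kernels. The first bound also controls total variation, since $\mathcal X$ is bounded. All these rates are minimax when $L_0>2^{-d/2}$ and $b<2^{-d}$, by the standard lower bounds based on perturbations of the uniform density [14, 15]. The last assertion allows polynomially small optimization error, support restrictions, and nonconvex models that approximate $\mathcal F(L)$ sufficiently well.

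The main step is the construction of the comparison density.

**Lemma 2.** *Under the assumptions of Theorem 1 there is $c\in(0,1)$ with the following property. Let $\delta\in(0,1)$, $1/h\in\mathbb N$, and $h^{-2s-d}\le cn\delta$. With probability at least $1-\delta$, some $g\in\mathcal F(L)$ vanishes wherever $f$ does and satisfies*
$$
\|g-P_n\|_{(-\beta)}\le h^{s+\beta},\qquad \|g-f\|_2\le h^s,
$$
*as well as $\|g-f\|_{(-1)}\le h^{s+1}$ if $d\ge3$.*

We then apply the following interpolation inequality to $\hat f-g$.

**Lemma 3.** *Let $1/h\in\mathbb N$, $u\in H^s(\mathcal X)$, and $B=h^{-\beta}\|u\|_{(-\beta)}+h^s\|u\|_{H^s}$. Then $\|u\|_2\lesssim B$. If $\beta\ge1$, then also $\|u\|_{(-1)}\lesssim hB$.*

### 4.2 Convergence rates for the Gaussian kernel

**Theorem 2.** *Assume A2 and $f\ge b>0$. Then the estimator (1) with $\mathcal G=\mathcal F^+(L)$ satisfies (3).*

The proof rests on a two-sided relation between Gaussian MMD and moments.

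**Lemma 4.** *For the Gaussian kernel, every $m\ge1$ and every signed measure $\nu$ on $\mathcal X$:*

*(i) if $\Pi_m\nu=0$, then $\|\nu\|_k\le C^m m^{-m/2}|\nu|$;*

*(ii) $\|\Pi_m\nu\|_2\le C^m\big(m^{3m/2}\|\nu\|_k+m^{-m}|\nu|\big)$.*

Thus, if some member of the model matches the empirical moments up to a given degree, the estimator nearly matches them up to a fixed fraction of that degree.

**Lemma 5.** *Assume A2, and let $\mathcal G$ be $\mathcal F(L)$ or $\mathcal F^+(L)$. If $\Pi_{5m}(g-P_n)=0$ for some $g\in\mathcal G$, then*
$$
\|\hat f-f\|_{[t]}\le\|\Pi_m\xi\|_{[t]}+Cm^{t-s},\qquad t\in\{0,-1\}.
$$

Theorem 2 follows because $\mathcal F^+(L)$ can match moments up to a degree of order $n^{1/(2s+d)}$.

### 4.3 Exact rates for the Gaussian kernel on the Sobolev ball

The smaller model $\mathcal F(L)$ still contains $f$, but it gives a slower rate.

**Theorem 3.** *Assume A2 and $0<b<2^{-d}$, and let $L_0$ exceed a sufficiently large constant depending only on $d$ and $s$. As $n\to\infty$, the estimator (1) with $\mathcal G=\mathcal F(L)$ satisfies*
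$$
\sup_{f\in\mathcal F(L_0,b)}\mathbb E\|\hat f-f\|_2\asymp n^{-s/(4s+d-1)},\qquad
\sup_{f\in\mathcal F(L_0)}\mathbb E\|\hat f-f\|_2\asymp(\log n)^{-s}.
$$

The upper bounds again come from Lemma 5. For the lower bounds, we first show that moment matching must fail at the corresponding degree. In the first case, polynomials of degree $m$ detect sampling noise within distance $m^{-2}$ of the boundary. In the second, a polynomial of degree $O(\log n)$ detects a single isolated observation.

**Lemma 6.** *Assume A2. In each case below there is an integer $m=m(n)$, not depending on $f$, such that for large $n$ the event*
$$
\inf_{g\in\mathcal F(L)}\|\Pi_m(g-P_n)\|_2\ge C^{-m}\tag{4}
$$
*has probability at least $1/16$:*

*(a) $f\ge b>0$, with $m\asymp n^{1/(4s+d-1)}$;*

*(b) $P\{|x_1|\le\frac12\}=1-\frac1n$ and $P\{x_1\ge\frac34\}=\frac1n$, with $m\asymp\log n$.*

This failure is local, but its effect is global. To reduce its residual, the estimator gives up fine detail elsewhere and uses the Sobolev norm that it saves.

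**Lemma 7.** *Assume A2, let $\mathcal G=\mathcal F(L)$, and put $V=\|\hat f-P_n\|_k$. Let $\psi$ be smooth, with $\int\psi=0$ and with compact support on which $\hat f>0$. Then*
$$
|\langle\hat f,\psi\rangle_{H^s}|\lesssim V^{-(s+d/2+1)}\|\psi\|_k .
$$

## 5 Conclusion

Minimum MMD estimation does not need a kernel that changes with the sample size in order to be minimax optimal. The energy and Laplace kernels suffice even when the density vanishes. The Gaussian kernel suffices when the model can reproduce enough empirical moments, but one isolated observation can make its rate logarithmic.

The results have two main limits. The Gaussian theorems concern exact minimizers, and their proofs compare superpolynomially small objective values. Only Theorem 1 allows polynomial optimization error. Also, all the theorems assume $L_0<L$, and we have not determined the worst-case rates when $L_0=L$.

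## 6 Proofs

### 6.1 Preliminaries

For a map $x\mapsto S_x$ into a Hilbert space and $X\sim P$, independence gives
$$
\mathbb E\Big\|\int S_x\,d\xi(x)\Big\|^2\le\frac1n\,\mathbb E\|S_X\|^2.\tag{5}
$$
We convert tail bounds into expectations by integrating quantiles. If $Z\ge0$, $0<a<1$, and $\mathbb P(Z>A\delta^{-a})\le\delta$ for all $\delta\in(0,1)$, then
$$
\mathbb EZ\le A/(1-a).\tag{6}
$$

Fix $\kappa\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$. If $v$ is 1-Lipschitz on $\mathbb R^d$ and $v(0)=0$, then $\|\kappa v\|_{(1)}\lesssim1$, and $\|v\|_{[1]}\lesssim1$ by (2). Kantorovich duality therefore gives
$$
W_1(f,g)\lesssim\|f-g\|_{(-1)},\qquad W_1(f,g)\lesssim\|f-g\|_{[-1]}.\tag{7}
$$

To verify A1 for $k=-|x-y|^\gamma$, set $\beta=(d+\gamma)/2$. For $\nu$ of mass zero, $\|\nu\|_k^2$ is a constant multiple of $\int|\tilde\nu|^2|\omega|^{-2\beta}d\omega$ [2]. Only the upper bound on $|\omega|\le1$ needs checking. There,
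$$
|\tilde\nu(\omega)|=\big|\nu\big(\kappa(x)(e^{-i\omega\cdot x}-1)\big)\big|\lesssim|\omega|\,\|\nu\|_{(-\beta)},
$$
and $|\omega|^{2-2\beta}$ is integrable near zero because $\gamma<2$.

We use two standard facts about Sobolev spaces [23].

- (Bramble–Hilbert.) On a fixed box $Q$, every $v\in H^s(Q)$ is within $C|v|_{H^s(Q)}$, in the $H^s(Q)$ norm, of a polynomial of degree less than $s$. Here $|v|_{H^s(Q)}$ involves only the derivatives of order $s$.
- If $s>d/2$, then $H^s(\mathcal X)$ embeds compactly in $C(\mathcal X)$. In particular, $\mathcal F(L)$ is uniformly bounded and equicontinuous.

The univariate orthonormal Legendre polynomials satisfy $\|e_j\|_\infty^2=j+\frac12$ and $\|e_j'\|_2^2=(j+\frac12)j(j+1)$. The absolute values of their coefficients sum to at most $C^{j+1}$. The first identity gives
$$
\sum_{|\alpha|\le m}e_\alpha(x)^2\le(m+1)^{2d}\quad\text{on }\mathcal X.\tag{8}
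$$
The second, with Cauchy–Schwarz, gives $\|q'\|_2\lesssim j^2\|q\|_2$ for polynomials $q$ of degree $j$. Hence $\|e_j^{(a)}\|_2^2\lesssim j^{4a-1}$ for $1\le a\le s$, and
$$
\|e_\alpha\|_{H^s}^2\lesssim m^{4s-1}\qquad(|\alpha|\le m,\ m\ge1).\tag{9}
$$

Finally, fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Its translated and dilated copy on a cube $Q$ is denoted by $\chi_Q$.

### 6.2 Rates for kernels of finite order

**Proof of Lemma 2.** In each case we construct functions $T_x\in H^s(\mathcal X)$ such that
$$
\begin{gathered}
\sup_x\|T_x\|_1\lesssim1,\qquad \mathbb E\|T_X\|_2^2\lesssim h^{-d},\qquad \mathbb E\|T_X\|_{H^s}^2\lesssim h^{-2s-d},\\
\mathbb E\|T_X-\delta_X\|_{(-\beta)}^2\lesssim h^{2\beta-d},
\end{gathered}\tag{10}
$$
where $\delta_x$ is the point mass at $x$. We then normalize
$$
g_0=f+\int T_x\,d\xi(x).
$$

*Case (a).* Choose a smooth $\rho\ge0$, positive on $(-1,1)^d$ and zero elsewhere, whose integer translates sum to one. For $j\in h\mathbb Z^d\cap\mathcal X$, set
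$$
\rho_j(x)=\rho\Big(\frac{x-j}h\Big),\qquad Q_j=(j+[-h,h]^d)\cap\mathcal X,\qquad \pi_j=\int\rho_jf .
$$
The $\rho_j$ sum to one on $\mathcal X$. Let $J=\{j:\pi_j\ge h^{2s+d}\}$, and define
$$
f_j=\frac{\rho_jf}{\pi_j}\quad(j\in J),\qquad T_x=\sum_{j\in J}\rho_j(x)f_j .
$$
Then $\|T_x\|_1\le1$. Moreover,
$$
g_0=f\sum_{j\notin J}\rho_j+\sum_{j\in J}P_n(\rho_j)f_j
$$
is nonnegative and vanishes wherever $f$ does.

The rescaled box $Q=(Q_j-j)/h$ is one of $3^d$ fixed boxes. On polynomials of degree less than $s$, the functional $\int_Q\rho|\cdot|$ is a norm. Bramble–Hilbert and equivalence of norms in finite dimensions therefore give
$$
\|v\|_{H^s(Q)}\lesssim|v|_{H^s(Q)}+\int_Q\rho|v| .
$$
Apply this to $v(y)=f(j+hy)$. Since $f\ge0$, the last integral equals $h^{-d}\pi_j$. Scaling back, we obtain
$$
h^{-2s}\|\rho_jf\|_2^2+\|\rho_jf\|_{H^s}^2\lesssim|f|_{H^s(Q_j)}^2+h^{-2s-d}\pi_j^2 .
$$
For any norm, convexity gives $\mathbb E\|T_X\|^2\le\sum_{j\in J}\|\rho_jf\|^2/\pi_j$. The boxes $Q_j$ have bounded overlap, and $1/\pi_j\le h^{-2s-d}$ on $J$. Consequently
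$$
h^{-2s}\,\mathbb E\|T_X\|_2^2+\mathbb E\|T_X\|_{H^s}^2\lesssim h^{-2s-d}(L_0^2+1).
$$

It remains to check the last bound in (10). Since $0<2\beta-d<2$,
$$
\|\delta_x-\delta_y\|_{(-\beta)}^2\lesssim\int\min(1,|\omega||x-y|)^2|\omega|^{-2\beta}d\omega\lesssim|x-y|^{2\beta-d}.
$$
Write
$$
T_x-\delta_x=\sum_{j\in J}\rho_j(x)(f_j-\delta_x)-\sum_{j\notin J}\rho_j(x)\,\delta_x .
$$
Whenever $\rho_j(x)>0$, the density $f_j$ is supported within $Ch$ of $x$. The first sum thus has squared norm at most $Ch^{2\beta-d}$. The expected squared norm of the second is at most $C\sum_{j\notin J}\pi_j\lesssim h^{2s}\le h^{2\beta-d}$. This proves (10).

*Case (b).* Partition $\mathcal X$ into cubes of side $h$, and fix an integer $r\ge\beta$. For $x$ in a cell $Q$, let $q_x\in\mathcal P_{r-1}$ be the unique polynomial satisfying
$$
\int\chi_Qq_x\,p=p(x)\qquad\text{for all }p\in\mathcal P_{r-1}.
$$
Put $T_x=\chi_Qq_x$. Scaling gives $\|\partial^\alpha T_x\|_\infty\lesssim h^{-d-|\alpha|}$ for $|\alpha|\le s$, which proves the first three bounds in (10).

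The measure $T_x-\delta_x$ is supported in $Q$, has bounded total variation, and annihilates $\mathcal P_{r-1}$. By Taylor's theorem, its Fourier transform is bounded by $C\min(1,h|\omega|)^r$. Integrating the square of this bound against $|\omega|^{-2\beta}$ proves the fourth bound.

*Conclusion in both cases.* If $d\ge3$, use $|\tilde T_x|\le\|T_x\|_1$ on $|\omega|\le1/h$ and Plancherel's identity elsewhere. This gives $\mathbb E\|T_X\|_{(-1)}^2\lesssim h^{2-d}$. Note also that $g_0-P_n=\int(T_x-\delta_x)\,d\xi(x)$. By (5) and (10), each of
$$
\|g_0-f\|_{H^s},\quad \frac{\|g_0-f\|_2}{h^s},\quad\frac{\|g_0-P_n\|_{(-\beta)}}{h^{s+\beta}},\quad\frac{\|g_0-f\|_{(-1)}}{h^{s+1}}\tag{11}
$$
has second moment at most $Ch^{-2s-d}/n\le Cc\delta$. The last quantity is included only when $d\ge3$.

Given a small constant $\epsilon>0$, Markov's inequality lets us choose $c$ so that all these quantities are at most $\epsilon$ with probability at least $1-\delta$. Work on this event. In case (b), $\|g_0-f\|_\infty\le C\epsilon\le b$, so $g_0\ge0$ in that case too.

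The excess mass $\zeta=(g_0-P_n)(\kappa)$ satisfies $|\zeta|\lesssim\epsilon h^{s+\beta}$. The density $g=g_0/(1+\zeta)$ therefore satisfies $\|g-g_0\|_{H^s}\lesssim\epsilon h^{s+\beta}$. This norm dominates the other three in (11), and $\beta>1$ when $d\ge3$. Hence all the quantities in (11) remain at most $C\epsilon$ when $g_0$ is replaced by $g$. Choosing $\epsilon$ with $C\epsilon\le\min(1,L-L_0)$ completes the proof. ∎

**Proof of Lemma 3.** Partition $\mathcal X$ into cubes of side $h$. By Bramble–Hilbert and scaling, there is a piecewise polynomial $q$ of degree less than $s$ with $\|u-q\|_2\lesssim h^s\|u\|_{H^s}$. The function $v=\sum_Q\chi_Qq$ belongs to $C_c^\infty(\mathbb R^d)$. Equivalence of norms on each cell gives
$$
\|q\|_2^2\lesssim\int qv,\qquad\|v\|_{(a)}\lesssim h^{-a}\|q\|_2\quad\text{for }a=0\text{ and }a=\lceil\beta\rceil .
$$
Hölder's inequality extends the second bound to $a=\beta$. Therefore
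$$
\|q\|_2^2\lesssim\|u\|_{(-\beta)}\|v\|_{(\beta)}+\|u-q\|_2\|v\|_2\lesssim B\|q\|_2,
$$
which proves $\|u\|_2\lesssim B$. For $\beta\ge1$, the second claim follows from the first and the inequality
$$
(1+|\omega|^2)^{-1}\le h^2+h^{2-2\beta}(1+|\omega|^2)^{-\beta}.\qquad∎
$$

**Proof of Theorem 1.** We prove the more general assertion. Fix $\delta\in(0,1)$, and suppose first that $cn\delta\ge1$. Take $1/h=\lfloor(cn\delta)^{1/(2s+d)}\rfloor$, and let $g$ be given by Lemma 2. The permitted optimization error is at most $h^{s+\beta}$. Lemma 1 and A1 give
$$
\|\hat f-g\|_{(-\beta)}\lesssim h^{s+\beta},
$$
while $\|\hat f-g\|_{H^s}\le L+L'$. Apply Lemma 3 to $\hat f-g$ and add the bounds on $g-f$. Using (7), with probability at least $1-\delta$,
$$
\|\hat f-f\|_2\lesssim(n\delta)^{-s/(2s+d)},\qquad W_1(\hat f,f)\lesssim(n\delta)^{-(s+1)/(2s+d)}\quad(\text{the latter for }d\ge3).\tag{12}
$$
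If $cn\delta<1$, these bounds hold because both losses are bounded. Both exponents are less than one, so (6) proves (3). ∎

### 6.3 Rates for the Gaussian kernel

**Proof of Lemma 4.** We have $\|\nu\|_k^2=\mathbb E|\tilde\nu(\omega)|^2$ for $\omega\sim N(0,\sigma^{-2}I)$. If $\Pi_m\nu=0$, Taylor's theorem gives
$$
|\tilde\nu(\omega)|\le|\nu|\,(\sqrt d\,|\omega|)^m/m!.
$$
Since $\mathbb E|\omega|^{2m}\le(Cm)^m$, part (i) follows.

For (ii), put $w(x)=e^{-|x|^2/2\sigma^2}$. Expanding $e^{x\cdot y/\sigma^2}$ gives
$$
\|\nu\|_k^2=\sum_\alpha\frac{\nu(x^\alpha w)^2}{\sigma^{2|\alpha|}\alpha!}.
$$
Thus $|\nu(x^\alpha w)|\le C^mm^{3m/2}\|\nu\|_k$ for $|\alpha|\le3m$.

The polynomial $\tau(x)=\sum_{j\le m}(|x|^2/2\sigma^2)^j/j!$ has degree $2m$, and its coefficients are nonnegative with sum at most $e^{d/2\sigma^2}$. Also $|1-\tau w|\le C^mm^{-m}$ on $\mathcal X$. Writing $x^\alpha=x^\alpha\tau w+x^\alpha(1-\tau w)$, we get
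$$
|\nu(x^\alpha)|\le C^m\big(m^{3m/2}\|\nu\|_k+m^{-m}|\nu|\big),\qquad|\alpha|\le m .
$$
Passing from monomials to the $e_\alpha$ and summing over $\alpha$ costs another factor $C^m$. ∎

**Proof of Lemma 5.** Optimality and Lemma 4(i) give $\|\hat f-P_n\|_k\le C^mm^{-5m/2}$. Lemma 4(ii) then gives $\|\Pi_m(\hat f-P_n)\|_2\le C^mm^{-m}\lesssim m^{-s-1}$. Now decompose
$$
\hat f-f=\Pi_m\xi+\Pi_m(\hat f-P_n)+(I-\Pi_m)(\hat f-f).
$$
The last term has $\|\cdot\|_{[t]}$ norm at most $m^{t-s}\|\hat f-f\|_{[s]}\le2C_0Lm^{t-s}$. ∎

**Proof of Theorem 2.** Fix $\delta\in(0,1)$ and put $m=\lfloor(c_1n\delta)^{1/(2s+d)}\rfloor$, with $c_1$ a small constant. As before, we may assume $m\ge1$. The function
$$
g=f+\Pi_{5m}\xi\tag{13}
$$
has the same moments as $P_n$ up to degree $5m$, and in particular has mass one.

Since $f$ is bounded, $\mathbb E\,\xi(e_\alpha)^2\lesssim1/n$. Hence $\mathbb E\|\Pi_{5m}\xi\|_{[t]}^2\lesssim m^{2t+d}/n$ for $t=0$ and $t=s$, and also for $t=-1$ if $d\ge3$. For small $c_1$, with probability at least $1-\delta/2$,
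$$
\|\Pi_{5m}\xi\|_{[t]}\le C_0(L-L_0)\,m^{t-s}
$$
for all these $t$. In particular, $\|g\|_{[s]}\le C_0L$.

We next check positivity. Let $K(x,y)=\sum_{|\alpha|\le5m}e_\alpha(x)e_\alpha(y)$. By (8) and orthonormality, both $\sup|K|$ and $\mathbb EK(x,X)^2$ are $O(m^{2d})$. Bernstein's inequality gives
$$
\mathbb P\big(|\Pi_{5m}\xi(x)|>b/2\big)\le2\exp(-cn/m^{2d}).
$$
Markov's inequality for polynomials states that $\|\partial_ip\|_\infty\le(5m)^2\|p\|_\infty$ for $p\in\mathcal P_{5m}$. So there is a grid of $O(m^{2d})$ points on which every such $p$ attains at least half its supremum norm.

Since $2s-d\ge1$, we have $n/m^{2d}\ge m/(c_1\delta)$. A union bound now gives
$$
\mathbb P\big(\|\Pi_{5m}\xi\|_\infty>b\big)\le Cm^{2d}e^{-cm/(c_1\delta)}\le C(c_1\delta)^{2d}\le\delta/2
$$
for small $c_1$. Thus $g\in\mathcal F^+(L)$ with probability at least $1-\delta$. Lemma 5 and (7) give (12), and (6) finishes the proof. ∎

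### 6.4 Exact rates on the Sobolev ball

**Proof of the upper bounds in Theorem 3.** Suppose first that $f\ge b$, and use (13) again. Apply (5) to $S_y=K(\cdot,y)$. Boundedness of $f$, orthonormality and (9) give
$$
\mathbb E\|\Pi_{5m}\xi\|_{H^s}^2\lesssim\frac1n\sum_{|\alpha|\le5m}\|e_\alpha\|_{H^s}^2\lesssim\frac{m^{4s+d-1}}n,\qquad \mathbb E\|\Pi_m\xi\|_2^2\lesssim\frac{m^d}n .
$$
Take $m=\lfloor(c_1n\delta)^{1/(4s+d-1)}\rfloor$; the case $m=0$ is again trivial. Given $\epsilon>0$, a small enough $c_1$ ensures that, with probability at least $1-\delta$,
$$
\|g-f\|_{H^s}\le\epsilon,\qquad\|\Pi_m\xi\|_2\le m^{-s}.
$$
For small $\epsilon$, Sobolev embedding shows that $g\in\mathcal F(L)$. Lemma 5 and (6) give the first upper bound.

Now let $f\in\mathcal F(L_0)$ be arbitrary. Its maximum is at least $2^{-d}$. By equicontinuity, $f\ge2^{-d-1}$ on a cube $Q\subseteq\mathcal X$ whose side length does not depend on $f$. We have
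$$
\int\chi_Qq^2\ge C^{-m}\|q\|_2^2\qquad\text{for all }q\in\mathcal P_{5m}.
$$
To see this, take a cube of fixed size on which $\chi_Q$ is bounded below, and expand $q$ in the Legendre basis of that cube. Each basis element of degree at most $5m$ is bounded by $C^m$ on $\mathcal X$.

The symmetric map $q\mapsto\Pi_{5m}(\chi_Qq)$ on $\mathcal P_{5m}$ therefore has an inverse of norm at most $C^m$. Choose $q$ with $\Pi_{5m}(\chi_Qq)=\Pi_{5m}\xi$. By (9) and Markov's inequality, with probability at least $1-n^{-1/2}$,
$$
\|\Pi_{5m}\xi\|_2\lesssim m^{d/2}n^{-1/4},\qquad\|\chi_Qq\|_{H^s}\le C^mn^{-1/4}.
$$
Take $m=\lfloor c_1\log n\rfloor$ with $c_1$ small enough that the last bound tends to zero. For large $n$, the function $g=f+\chi_Qq$ then belongs to $\mathcal F(L)$ and matches the empirical moments up to degree $5m$. Lemma 5 gives $\|\hat f-f\|_2\lesssim(\log n)^{-s}$. The exceptional event contributes $O(n^{-1/2})$ to the expectation. ∎

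**Proof of Lemma 6.** *Case (a).* For an integer $\ell\ge2$, define the univariate polynomials
$$
F(t)=\frac{1-\cos(\ell\arccos t)}{\ell^2(1-t)},\qquad u(t)=(1-t^2)^sF(t)^{s+1},\qquad q=u^{(s)}.
$$
Here $F$ is the normalized Fejér kernel. It satisfies $F(1)=1$ and $0\le F(t)\le\min\{1,2/(\ell^2(1-t))\}$ on $[-1,1]$. Integration gives $\|u\|_2\lesssim\ell^{-2s-1}$.

On the other hand, $\deg q\le(s+1)\ell$ and $|q(1)|=2^ss!$. The univariate case of (8) thus gives $\|q\|_2\gtrsim1/\ell$. Hence
$$
\|u\|_2\lesssim\ell^{-2s}\|q\|_2 .
$$

Let $U$ be the space of products $q(x_1)r(x_2,\dots,x_d)$ with $r$ a polynomial of degree at most $\ell$. Its dimension is $N\asymp\ell^{d-1}$, and $U\subseteq\mathcal P_m$ for $m=(s+2)\ell$. Write $\Pi_U$ for the orthogonal projection onto $U$. The polynomial $u$ vanishes to order $s$ at both endpoints, so integrating by parts $s$ times in $x_1$ gives
$$
\|\Pi_Uv\|_2\lesssim\ell^{-2s}\|v\|_{H^s}\qquad\text{for all }v\in H^s(\mathcal X).\tag{14}
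$$

Set $\ell=\lceil(An)^{1/(4s+d-1)}\rceil$, with $A$ a large constant. For the observations $X_1,\dots,X_n$, let $Y_i=\Pi_U(\delta_{X_i}-f)$, and put $\lambda=\mathbb E\|Y_1\|_2^2$. By $f\ge b$ and (14),
$$
\lambda\ge bN-\|\Pi_Uf\|_2^2\ge bN/2
$$
for large $n$. By (8), $\|Y_i\|_2^2\lesssim\ell^{2d}$.

The variable $Z=\|\sum_iY_i\|_2^2$ has mean $n\lambda$. Since $\ell^{d+1}=o(n)$, for large $n$ it also satisfies
$$
\mathbb EZ^2\le3n^2\lambda^2+Cn\ell^{2d}\lambda\le4n^2\lambda^2 .
$$
The Paley–Zygmund inequality gives $Z\ge n\lambda/2$ with probability at least $1/16$. On that event,
$$
\|\Pi_U\xi\|_2\ge c\sqrt{\ell^{d-1}/n}\ge c\sqrt A\,\ell^{-2s}.
$$
By (14), $\|\Pi_U(g-f)\|_2\le C\ell^{-2s}$ for every $g\in\mathcal F(L)$. Neither $c$ nor $C$ depends on $A$. For large $A$ we obtain $\|\Pi_m(g-P_n)\|_2\ge\ell^{-2s}$, which implies (4).

*Case (b).* With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation has first coordinate $a\ge3/4$, and all the others have first coordinate in $[-\frac12,\frac12]$. On this event set $\ell=\lceil8\log n\rceil$, $m=2\ell+2$, and
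$$
p(x)=(x_1/a)^{2\ell}\big(1-n^4(x_1-a)^2\big).
$$
The polynomial equals one at the isolated observation. At the others, $|p|\le3n^4(2/3)^{2\ell}\le3n^{-2}$. Thus $P_n(p)\ge n^{-1}-3n^{-2}$.

Outside the slab $|x_1-a|\le n^{-2}$ we have $p\le0$, and inside it $p\le2$ for large $n$. Members of $\mathcal F(L)$ are nonnegative and uniformly bounded, so $\int gp\le Cn^{-2}$ for all of them. Hence $(P_n-g)(p)\ge1/(2n)$ for large $n$. Finally, $p\in\mathcal P_m$ and $\|p\|_2\lesssim n^4(4/3)^{2\ell}$. Since $m\asymp\log n$, this proves (4). ∎

**Proof of Lemma 7.** We have $0<V\le2$ and $\|\delta_x-\delta_y\|_k\le|x-y|/\sigma$. Replace each atom of $P_n$ by a normalized bump $\chi_Q/\int\chi_Q$, where $Q\subseteq\mathcal X$ is a cube of side $cV$ containing the atom. For small $c$, the resulting density $g_1$ satisfies
$$
\|g_1-P_n\|_k\le V/2,\qquad\|g_1\|_{H^s}\lesssim V^{-s-d/2}.
$$

We may assume $\theta=\langle\hat f,\psi\rangle_{H^s}>0$. Put $\eta=\theta/(2L\|g_1\|_{H^s})$ and
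$$
g_{(t)}=(1-t\eta)\hat f+t\eta g_1-t\psi .
$$
The continuous function $\hat f$ is bounded below by a positive constant on the support of $\psi$. So $g_{(t)}$ is a density for small $t>0$. At $t=0$, the derivative of $\frac12\|g_{(t)}\|_{H^s}^2$ is at most
$$
\eta L\|g_1\|_{H^s}-\theta=-\theta/2 .
$$
Thus $g_{(t)}\in\mathcal F(L)$ for small $t>0$. Optimality of $\hat f$ gives
$$
V\le\|g_{(t)}-P_n\|_k\le(1-t\eta)V+t\eta V/2+t\|\psi\|_k .
$$
Therefore $\eta V\le2\|\psi\|_k$, that is, $\theta\le4L\|g_1\|_{H^s}\|\psi\|_k/V$. ∎

**Proof of the lower bounds in Theorem 3.** Let $Q_0=[-\frac14,\frac14]^d$. For the first bound, let $f^0$ be uniform on $\mathcal X$. For the second, let
$$
f^0=(1-1/n)f^{\rm in}+f^{\rm out}/n .
$$
Here $f^{\rm in}$ is a fixed smooth density supported in $[-\frac12,\frac12]^d$ and positive on $Q_0$, and $f^{\rm out}$ is a fixed smooth density supported in $\mathcal X\cap\{x_1\ge\frac34\}$. In both cases $f^0\ge c$ on $Q_0$ for $n\ge2$, and the assumption on $L_0$ ensures $\|f^0\|_{H^s}\le L_0-1$.

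Let $m$ be the degree in the corresponding case of Lemma 6. Put
$$
a=s+d/2+1,\qquad M=\lceil3a+2\rceil\,m .
$$

*A test function.* Divide $Q_0$ into $(M+2)^d$ congruent cubes $Q$. Their number exceeds $\dim\mathcal P_M$, so some nonzero combination $\psi$ of the bumps $\chi_Q$ annihilates $\mathcal P_M$. Normalize it by $\|\psi\|_{H^s}=1$. Lemma 4(i) gives
$$
\|\psi\|_k\le C^MM^{-M/2}.\tag{15}
$$

Let $D=\sum_{|\alpha|\le s}(-1)^{|\alpha|}\partial^{2\alpha}$ and $\phi=D\psi$. Integration by parts gives $\int g\phi=\langle g,\psi\rangle_{H^s}$ for all $g\in H^s(\mathcal X)$. Taking $g=1$ gives $\int\phi=0$. Taking $g=\psi$ gives $\|\phi\|_2\ge1$.

For a single bump, scaling gives
$$
\|D\chi_Q\|_{H^s}\lesssim M^{3s-d/2},\qquad\|D\chi_Q\|_2\ge\frac{\|\chi_Q\|_{H^s}^2}{\|\chi_Q\|_2}\gtrsim M^{2s-d/2}.
$$
The bumps are translates with disjoint supports, so
$$
\|\phi\|_{H^s}\lesssim M^s\|\phi\|_2.\tag{16}
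$$

*The true density.* Set $f=f^0\pm\epsilon\phi/\|\phi\|_{H^s}$, choosing the sign so that
$$
\Big|\int f\phi\Big|\ge\epsilon\|\phi\|_2^2/\|\phi\|_{H^s}.\tag{17}
$$
For a small constant $\epsilon$, Sobolev embedding shows that $f\in\mathcal F(L_0)$ and $f\ge c$ on $Q_0$. In the first case it also gives $f\ge b$. The perturbation has mass zero and is supported in $Q_0$, so Lemma 6 applies to $f$ in both cases.

*The error.* The upper bound already proved shows that $\|\hat f-f\|_2\to0$ in probability, uniformly over $\mathcal F(L_0)$. By equicontinuity, the same holds in the supremum norm. Hence, for large $n$, with probability at least $1/32$ both (4) holds and $\hat f>0$ on $Q_0$. Work on this event.

The term $C^mm^{-m}$ in Lemma 4(ii) is negligible compared with the right side of (4). That lemma therefore gives
$$
V=\|\hat f-P_n\|_k\ge C^{-m}m^{-3m/2}.
$$
By Lemma 7, (15) and the choice of $M$,
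$$
\Big|\int\hat f\phi\Big|=|\langle\hat f,\psi\rangle_{H^s}|\le C^mm^{3am/2}M^{-M/2}\le C^mm^{-m}.
$$
Combining this with (16), (17) and $\|\phi\|_2\ge1$, we obtain, for large $n$,
$$
\|\hat f-f\|_2\ge\frac{|\int f\phi|-|\int\hat f\phi|}{\|\phi\|_2}\ge cM^{-s}-C^mm^{-m}\gtrsim m^{-s}.
$$
Thus $\mathbb E\|\hat f-f\|_2\gtrsim m^{-s}$. Substituting the two values of $m$ completes the proof. ∎

## References

[1] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *JMLR*, 2012.

[2] G. Székely and M. Rizzo, "Energy statistics: A class of statistics based on distances," *J. Statist. Plann. Inference*, 2013.

[3] L. Song, X. Zhang, A. Smola, A. Gretton, and B. Schölkopf, "Tailoring density estimation via reproducing kernel moment matching," *ICML*, 2008.

[4] G. K. Dziugaite, D. Roy, and Z. Ghahramani, "Training generative neural networks via maximum mean discrepancy optimization," *UAI*, 2015.

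[5] Y. Li, K. Swersky, and R. Zemel, "Generative moment matching networks," *ICML*, 2015.

[6] F.-X. Briol, A. Barp, A. Duncan, and M. Girolami, "Statistical inference for generative models with maximum mean discrepancy," arXiv:1906.05944.

[7] B.-E. Chérief-Abdellatif and P. Alquier, "Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence," *Bernoulli*, 2022.

[8] I. Tolstikhin, B. Sriperumbudur, and K. Muandet, "Minimax estimation of kernel mean embeddings," *JMLR*, 2017.

[9] P. R. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun, "Density estimation using the perceptron," arXiv:2312.17701.

[10] T. Vayer and R. Gribonval, "Controlling Wasserstein distances by kernel norms with application to compressive statistical learning," *JMLR*, 2023.

[11] T. Liang, "How well generative adversarial networks learn distributions," *JMLR*, 2021.

[12] S. Singh, A. Uppal, B. Li, C.-L. Li, M. Zaheer, and B. Póczos, "Nonparametric density estimation under adversarial losses," *NeurIPS*, 2018.

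[13] A. Stéphanovitch, E. Aamari, and C. Levrard, "Wasserstein generative adversarial networks are minimax optimal distribution estimators," *Ann. Statist.*, 2024.

[14] J. Niles-Weed and Q. Berthet, "Minimax estimation of smooth densities in Wasserstein distance," *Ann. Statist.*, 2022.

[15] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] Y. Yu and C. Szepesvári, "Analysis of kernel mean matching under covariate shift," *ICML*, 2012.

[17] H. Lin and M. Reimherr, "Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal," arXiv:2501.10870.

[18] "Uniform convergence for Gaussian kernel ridge regression," arXiv:2508.11274.

[19] R. Nickl, "Donsker-type theorems for nonparametric maximum likelihood estimators," *Probab. Theory Related Fields*, 2007.

[20] E. Giné and R. Nickl, "Uniform central limit theorems for kernel density estimators," *Probab. Theory Related Fields*, 2008.

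[21] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inform. Theory*, 2006.

[22] C. Canuto and A. Quarteroni, "Approximation results for orthogonal polynomials in Sobolev spaces," *Math. Comp.*, 1982.

[23] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

[24] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.
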